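# Multiresolution Hulls for Optimal Self-Attention on Smooth Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiresolution approximations of self-attention assume that queries and keys change slowly along the sequence. We determine how much computation this assumption saves. Suppose that $n$ queries and keys are sampled from two $C^\alpha$ curves whose norms have product $\lambda$, in any dimension $n^{o(1)}$. For $\alpha\le2$, we compute softmax attention to inverse-polynomial error in deterministic time $n+\lambda^{1/\alpha}$, up to an arbitrarily small power of $n$. In particular, attention on twice differentiable sequences takes almost linear time with logits as large as $n^2$. Up to the trivial bound $n^2$, this running time is optimal under the Strong Exponential Time Hypothesis. It is unconditionally optimal among methods that combine values with nonnegative weights. For those methods the benefit of smoothness saturates at order two: for every $\alpha>0$, almost linear cost is possible exactly up to $\lambda=n^{\min(\alpha,2)}$. The algorithm replaces block averages by a hierarchy of concave hulls, and it adapts to unknown and nonuniform smoothness.

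## 1 Introduction

Self-attention (Vaswani et al., 2017) compares each of $n$ queries with each of $n$ keys. Under the Strong Exponential Time Hypothesis (SETH), the quadratic cost is unavoidable in the worst case. This holds already for logarithmic dimension, polylogarithmic logits and constant error (Alman & Song, 2023; Haverbeck et al., 2026). A fast method for large logits must therefore use structure in its input.

**Locality.** The multiresolution analysis (MRA) scheme of Zeng et al. (2022) uses one such structure: tokens at nearby positions tend to have similar queries and keys. The scheme approximates the attention matrix by constants on dyadic squares, and its error is bounded through the range of the logits on a square. Zeng et al. relate this range to the smoothness of the two sequences. They also point out that Haar-type systems represent smooth signals less economically than higher-order wavelets. Two questions remain. How fast can attention be computed at a given level of smoothness? Does smoothness of higher order help?

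**Contributions.** Call an input *$(\alpha,\lambda)$-smooth* if $Q_i=q(i/n)$ and $K_j=\kappa(j/n)$ for curves $q,\kappa:[0,1]\to\mathbb R^d$ with $\|q\|_{C^\alpha}\|\kappa\|_{C^\alpha}\le\lambda$. The values are arbitrary numbers in $[-1,1]$. A *positive circuit* computes the outputs from the values by nonnegative linear combinations. Precise definitions are in §2.

**Theorem 1.1.** *Fix $\alpha,\theta,\gamma>0$, and consider $(\alpha,n^\theta)$-smooth inputs with $d=n^{o(1)}$.*

*(a) Attention can be computed deterministically, to any inverse-polynomial error, in time*
$$O\big(n^{\max\{1,\ \theta/\min(\alpha,2)\}+\gamma}\big).$$

*(b) If $\theta<2\alpha$, it can be computed to the same error in time $n^{2-\Omega(1)}$.*

*(c) Under SETH, no algorithm attains error $1/3$ in time $O(n^{\min\{\theta/\alpha,\,2\}-\gamma})$.*

*(d) Unconditionally, positive circuits with error $1/3$ need size $\Omega(n^{\min\{\theta/\alpha,\,2\}-\gamma})$ on some inputs. If $\alpha>2$ and $\theta>2$, they need size*
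$$\Omega\Big(n^{\min\{1+\frac{\theta-2}{2\alpha-2},\ 2\}-\gamma}\Big).$$

*Both lower bounds hold with $d=O(\log n)$.*

At constant error, the bound in (a) is attained by a positive circuit. The resulting exponents of $n$ are as follows.

| Smoothness | Logit scale | Exponent | Lower bound |
|---|---|---|---|
| any $\alpha$ | $\theta\le\min(\alpha,2)$ | $1$ | output size |
| $\alpha\le2$ | $\alpha\le\theta\le2\alpha$ | $\theta/\alpha$ | SETH, or positive circuits |
| $\alpha>2$ | $2<\theta<2\alpha$ | below $2$ | above $1$ for positive circuits |
| any $\alpha$ | $\theta\ge2\alpha$ | $2$ | SETH, or positive circuits |

We do not determine the exponent in the third row. Part (a) follows from Theorem 4.5, which bounds the cost on every input in terms of adaptive piecewise linear approximation of $Q$ and $K$.

## 2 Preliminaries: Self-attention and Smoothness

### 2.1 Self-attention

Let $n$ be a sufficiently large power of two, and let $[n]=\{0,\dots,n-1\}$. Given $Q,K\in\mathbb R^{n\times d}$ and $V\in[-1,1]^{n\times d}$, attention is the product $SV$, where
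$$S_{ij}=\frac{\exp(Q_i\cdot K_j)}{\sum_{j'}\exp(Q_i\cdot K_{j'})}.$$
An algorithm has error $\varepsilon<1$ if it finds every entry of $SV$ within $\varepsilon$. Put $R_Q=\max_i\|Q_i\|$ and $R_K=\max_j\|K_j\|$, in the Euclidean norm. We assume throughout that $R_Q,R_K,1/\varepsilon\le n^{O(1)}$. Running times count arithmetic operations, including floors and exponentials. Bit lengths are discussed in §A.4.

A *positive circuit* is a directed acyclic graph with inputs $v_0,\dots,v_{n-1}$. Each other gate computes a nonnegative linear combination of its predecessors, and $n$ distinct such gates are the outputs. Its size is the number of wires. The circuit may depend arbitrarily on $Q$ and $K$. It computes a map $v\mapsto\hat Sv$, and it has error $\varepsilon$ if every row of $\hat S-S$ has $\ell_1$ norm at most $\varepsilon$. Sparse attention, pooling, positive random features and their compositions fit this model. The MRA scheme with $M$ blocks is a positive circuit of size $O(n+M)$.

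**Related Work on Fast Attention.** Almost linear algorithms in logarithmic dimension are known for small entries (Alman & Song, 2023; Schröder & Mackey, 2026). For polynomially large entries and constant $d$, Gupta et al. (2025) obtain time $\tilde O(n^{2-1/d})$. Huang & Chen (2026) improve the exponent to $2-2/(\lfloor d/2\rfloor+1)$ for $d\ge2$. These savings vanish as $d$ grows. Sui et al. (2026) bound the approximate rank of $S$, with an exponent proportional to the rank of the logits. Hierarchical architectures (Zhu & Soricut, 2021; Kang et al., 2023) coarsen distant interactions by design, whereas we must recover sharp attention at any distance.

The closest algorithmic idea is the butterfly method for oscillatory kernels (Michielssen & Boag, 1996; Candès et al., 2009). It shares partial sums among rectangles on which the mixed variation of the phase is bounded. The case $\alpha\le1$ of Theorem 1.1(a) is what that idea would suggest. For smooth phases it needs about $\lambda$ rectangles per level, regardless of further derivatives. We obtain $\sqrt\lambda$ at $\alpha=2$, so our cost is almost linear at $\lambda=n^2$, where the butterfly count is quadratic. Fast Laplace transforms (see Kunis & Melzer, 2016) also exploit the decay of real exponentials, but for a bilinear phase.

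We borrow several ingredients:

- Hierarchies of hulls, and hulls of moving points, go back to Overmars & van Leeuwen (1981) and Basch et al. (1999).
- The square-root law for approximating convex functions is classical (Dudley, 1974).
- Gupta et al. apply a polynomial to the nearly maximal logits of each row. Passing moments through a hierarchy comes from Greengard & Rokhlin (1987).
- Part (c) is a smoothed form of known hardness reductions for attention (Duman Keles et al., 2023; Haverbeck et al., 2026).
- Lemma 5.2 is a version, for approximate computation, of the Nechiporuk–Mehlhorn–Pippenger bound (see Jukna & Sergeev, 2013).

### 2.2 Smoothness

Let $k=\lceil\alpha\rceil-1$. The norm $\|q\|_{C^\alpha}$ is the maximum of $\sup\|q\|,\dots,\sup\|q^{(k)}\|$ and the $(\alpha-k)$-Hölder constant of $q^{(k)}$.

The algorithm needs only a weaker, adaptive notion. For a sequence $X$ indexed by $[n]$, let $m_X(r)$ be the least number of intervals in a partition of $[n]$ such that, on each interval, $X$ is within distance $r$ of an affine function of the position. For $\zeta>0$ define
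$$W_\zeta=\sup\Big\{\sqrt{rr'/\zeta}\;m_Q(r)\,m_K(r')\ :\ 0<r\le R_Q,\ \ 0<r'\le R_K,\ \ rr'\ge\zeta\Big\},$$
with $\sup\emptyset=0$. This quantity is nonincreasing in $\zeta$.

Put $\bar\alpha=\min(\alpha,2)$. For an $(\alpha,\lambda)$-smooth input, Taylor's theorem gives $m_Q(r)\le2(\|q\|_{C^\alpha}/r)^{1/\bar\alpha}$ for $r\le R_Q$, and likewise for $K$. Since $1/\bar\alpha\ge1/2$,
$$W_\zeta\le4(\lambda/\zeta)^{1/\bar\alpha}.\tag{1}$$

The *chord* of a sequence on an interval is the affine function that agrees with it at both ends. A sequence within $r$ of some affine function is within $2r$ of its chord.

## 3 Hull view of Self-attention

**Why hulls?** On an interval $J$ of positions, split the keys into their chord and a residual. The chord may contribute enormous logits, but in each row it adds only an affine function of $j$. Taking the least concave majorant commutes with adding an affine function. So it is enough to tabulate majorants for the residual, whose size on smooth inputs scales as $(|J|/n)^{\bar\alpha}$.

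For a given row, three values of the majorant then reveal one of two things. Either an end of $J$ carries negligible attention, or the slope of the affine term lies in a short range. In the second case we can round the slope and share one partial sum among many rows.

**Parameters.** Let $L=\log_2n$ and $n^{-O(1)}\le\delta\le1/(L+1)$. Put
$$\Delta=40+\lceil\ln(n/\varepsilon)\rceil,\qquad\Gamma=2\Delta L,\qquad\eta=\frac{\delta}{60\Gamma}.$$

**Probes.** A *probe* is a pair $x=(i,b)\in[n]\times\mathbb R$, with scores $f_x(j)=Q_i\cdot K_j+bj$. Row $i$ of the logit matrix corresponds to $b=0$. For an interval $E$, let
$$N_E(x,t)=\{j\in E:\ f_x(j)\ge\max\nolimits_Ef_x-t\}.$$

**Windows.** A *window* is a union of three or four consecutive dyadic subintervals of $[n]$ of equal length, called its *parts*. A *pair* is an interval of two positions, and its parts are the two singletons. Every dyadic interval is a window, a pair or a singleton. Deleting an end part of a window leaves a window or a pair, since two parts of length at least two can be read as four parts of half the length. There are $O(n)$ windows, and each position lies in $O(\log n)$ of them.

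Fix a window $J$ whose parts have length $\ell$. Its three test points are
$$u_1=\min J+\ell,\qquad u_3=\max J+1-\ell,\qquad u_2=(u_1+u_3)/2.$$
The coordinate $\tau(u)=(u-u_1)/(u_3-u_1)$ lies in $[-1,2]$ on $J$.

Let $\hat K$ be the chord of $K$ on $J$. Put $K^J_j=K_j-\hat K(j)$ and $\rho_J=\max_{j\in J}\|K^J_j\|$. Let $H_i$ be the least concave majorant of $j\mapsto Q_i\cdot K_j^J$ on $[\min J,\max J]$. Then
$$H_i(u)=\max_{\mu}\sum_{j\in J}\mu(j)\,Q_i\cdot K^J_j=\min_{c\in\mathbb R}\max_{j\in J}\big(Q_i\cdot K^J_j+c(j-u)\big),\tag{2}$$
where $\mu$ ranges over probability distributions on $J$ with mean $u$. Set $h_a(i)=H_i(u_a)$ for $a=1,2,3$. By the first formula, $h_a(i)=\varphi_a(Q_i)$ for a convex, $\rho_J$-Lipschitz function $\varphi_a$ on $\mathbb R^d$.

**Tables.** For a dyadic interval $I$ with first element $s$ and $|I|\ge2$, let $I^*=\{s-|I|,\dots,s+2|I|\}$. For a singleton let $I^*=I$. A *table* $\mathcal T_J$ is a partition of the query positions into dyadic intervals $I$ with $I^*\subseteq[n]$. Each $I$ carries affine functions $\hat h_1,\hat h_2,\hat h_3$ such that
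$$|h_a(s)-\hat h_a(s)|\le20,\qquad\rho_J\|Q_s-\hat Q(s)\|\le\eta\qquad(s\in I^*),\tag{3}$$
where $\hat Q$ is the chord of $Q$ on $I^*$.

For a probe $x=(i,b)$ with $i\in I\in\mathcal T_J$, put
$$A_x(u)=Q_i\cdot\hat K(u)+bu,\qquad g_a=\hat h_a(i)+A_x(u_a),\qquad g=\max_ag_a.$$
The least concave majorant of $f_x$ on $J$ is $H_i+A_x$, and $g_a$ is within $20$ of its value at $u_a$. We call $x$ *flat* on $J$ if $g_1,g_3\ge g-2\Delta$. A flat probe has the *label*
$$\Big(J,\ I,\ \Big\lfloor\frac{i}{\eta|I|}\Big\rfloor,\ \Big\lfloor\frac{g_3-g_1}{\eta}\Big\rfloor\Big).$$
Each table entry gives rise to $O(\Delta/\eta^2)$ possible labels.

**Lemma 3.1.** *(i) If $g_1<g-2\Delta$, the first part of $J$ is disjoint from $N_J(x,\Delta)$. If $g_3<g-2\Delta$, the last part is.*

*(ii) If $x$ and $x'$ are flat on $J$ and have the same label, then $f_x-f_{x'}$ has oscillation at most $\delta$ on $N_J(x,\Gamma)\cup N_J(x',\Gamma)$.*

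Here oscillation means maximum minus minimum. The two probes in (ii) may differ greatly on the other keys of $J$. This freedom is the source of the gain over the butterfly method. All proofs are in Appendix A.

## 4 An Adaptive Approximation scheme

### 4.1 Can rows share their partial sums?

Algorithm 1 builds a directed acyclic graph. A node $w$ has a probe $x_w$, a set $U_w$ of key positions, and an *anchor* $j_w\in U_w$. The leaf $j$ has set $\{j\}$, anchor $j$ and an arbitrary probe. The set of any other node is the disjoint union of the sets of its children, and it is never stored.

**Algorithm 1: $\mathrm{Find}(x,E)$, for $E$ a window, pair or singleton.**

1. If $E$ is a singleton, return its leaf.
2. While $E$ is a window on which $x$ is not flat, delete one end part as allowed by Lemma 3.1(i).
3. If $E$ is a window and a node with the label of $x$ on $E$ exists, return it.
4. Otherwise create and return a node $w$ with $x_w=x$, stored under that label if $E$ is a window. To create it, call $\mathrm{Find}(x,E')$ for each part $E'$ of $E$. Let $j_w$ maximize $f_x$ among the anchors of the returned nodes. The children of $w$ are the returned nodes whose anchors score at least $f_x(j_w)-\Delta-1$.

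**Lemma 4.1.** *Suppose all windows inside $E$ have tables. Let $w=\mathrm{Find}(x,E)$ and $l=\lceil\log_2|E|\rceil$. Then*
$$N_E(x,\Delta-l\delta)\subseteq U_w\subseteq N_E(x,2\Delta l),\qquad j_w\in N_E(x,l\delta).$$
*Moreover, $f_x-f_{x_w}$ has oscillation at most $\delta$ on $U_w$, and paths from $w$ have at most $l$ edges.*

### 4.2 Can the tables be built without seeing the logit matrix?

By Lemma 4.1, calling Find on the parts of $J$ maximizes any probe over $J$ to within $1$. Bisection on $c$ in (2) then gives an estimate $\tilde h_a(i)$ within $1$ of $h_a(i)$, using $O(\log n)$ calls. The *defect* of a function on an interval is the absolute difference between the function and its chord at the midpoint.

**Algorithm 2: constructing the tables.** Process the windows $J$ in order of increasing length. For each, start from $I=[n]$.

1. If $I=\{i\}$, accept it with the constants $\hat h_a=\tilde h_a(i)$.
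2. Otherwise accept $I$ if $I^*\subseteq[n]$, the second inequality in (3) holds, and each $\tilde h_a$ has defect at most $4$ on $I^*$. Let $\hat h_a$ be the chord of $\tilde h_a$ on $I^*$.
3. If $I$ is not accepted, process its two halves.

**Lemma 4.2.** *The accepted intervals form a table, and*
$$|\mathcal T_J|=O(\log n)\Big(m_Q\big(\eta/(2\rho_J)\big)+\sum_{a=1}^3m_{h_a}(1)\Big),$$
*where $m_Q(\infty)=1$.*

### 4.3 How large are the tables?

The sequences $h_a$ are maxima, so they have kinks even when $Q$ is smooth. Convexity nevertheless preserves piecewise linear approximation rates up to order two.

**Lemma 4.3.** *Let $\varphi:\mathbb R^d\to\mathbb R$ be convex and $\rho$-Lipschitz, with $0<\rho\le n^{O(1)}$, and let $h(i)=\varphi(Q_i)$. Then*
$$m_h(1)\le n^{o(1)}\max\Big\{1,\ \sup_{1/(2\rho)\le r\le R_Q}\sqrt{\rho r}\;m_Q(r)\Big\}.$$

**Proposition 4.4.** *The tables have total size $\sum_J|\mathcal T_J|\le n^{o(1)}(n+W_{\eta/8})$.*

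### 4.4 What does the whole computation cost?

We allow each row to attend to its own nonempty interval of keys, which covers causal and sliding-window masks. Split the interval of row $i$ into $O(\log n)$ dyadic intervals. Create a *root* for the row as in step 4 of Algorithm 1, with probe $(i,0)$ and these intervals as parts. Give each edge $w\to w'$ of the graph the weight
$$\exp\big(f_{x_w}(j_{w'})-f_{x_w}(j_w)\big).\tag{4}$$
After normalization at the roots, this graph is a positive circuit for attention. Passing moments of bounded degree through it gives high precision.

**Theorem 4.5.** *The following hold for all $Q,K$ and all interval masks.*

*(i) A positive circuit with error $\varepsilon$ and size $n^{o(1)}\varepsilon^{-2}(n+W_\zeta)$, where $\zeta=\varepsilon/\log^4n$, can be built deterministically in $d$ times that many operations.*

*(ii) If $d=n^{o(1)}$ and $\gamma>0$ is fixed, attention can be computed deterministically to any inverse-polynomial error in time $O\big(n^{2\gamma}(n+W_{n^{-\gamma}})\big)$.*

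Theorem 1.1(a) follows from (ii) and (1), after decreasing $\gamma$.

**Remark 4.6.** The algorithm is not told the smoothness. Bound (1) uses only the rates $m_Q$ and $m_K$, so it extends to sequences with jumps at unknown positions. For example, suppose $\|Q_0\|+\sum_i\|Q_{i+1}-Q_i\|\le\ell_Q$, and define $\ell_K$ likewise. Then $W_\zeta\le4\ell_Q\ell_K/\zeta$, and the cost is essentially $n+\ell_Q\ell_K$.

## 5 Lower Bounds

### 5.1 Can any algorithm be faster?

One construction gives all the lower bounds. Fix a piecewise polynomial function $\chi\in C^{\lceil\alpha\rceil}(\mathbb R)$ with rational coefficients and values in $[0,1]$. Require that it vanish outside $(0,1)$ and equal $1$ on $[1/4,3/4]$.

Let $D\le n/4$ be a power of two. Put $\ell=n/D$ and $T=4\log_2n$, and choose $\nu\in\{0,\ell\}$. Take vectors $y_a,z_b\in[0,1]^{d_0}$ for $a,b\in[D]$. Write positions as $i=(a+s)\ell$ and $j=(b+t)\ell$ with $s,t\in[0,1)$, and set
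$$Q_i=\chi(s)\,(y_a,\,1,\,\nu s^2,\,\nu s,\,\nu),\qquad K_j=T\chi(t)\,(-z_b,\,1,\,-\nu,\,2\nu t,\,-\nu t^2).$$
Then
$$Q_i\cdot K_j=T\chi(s)\chi(t)\big(1-y_a\cdot z_b-\nu^2(s-t)^2\big).\tag{5}$$
Each curve consists of $D$ smooth bumps of width $1/D$. So the input is $(\alpha,\lambda)$-smooth with
$$\lambda=O\big(TD^{2\alpha}(d_0+\nu^2)\big).\tag{6}$$
With $\nu=0$, the input encodes an Orthogonal Vectors instance on about $\lambda^{1/(2\alpha)}$ vectors. This gives Theorem 1.1(c).

### 5.2 Does a third derivative help?

With $\nu=\ell$, the quadratic term in (5) forces $s=t$. The input then contains $\Omega(\ell)$ copies of one $D\times D$ attention problem, acting on unrelated values. By (6), the copies cost a factor of at most $\ell^2$ in $\lambda$, however large $\alpha$ is. The next two lemmas show that a positive circuit must pay for every copy.

**Lemma 5.1.** *For $0<\gamma<1$ there is an integer $k\ge2$ with the following property. For all large $D$ there are binary vectors $y_a,z_b$, $a,b\in[D]$, of dimension $O(\log D)$ such that each $y_a$ is orthogonal to at least $D^{1-\gamma}$ of the $z_b$, and at most $k$ of the $z_b$ are orthogonal to any given $k$ of the $y_a$.*

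**Lemma 5.2.** *Suppose a positive circuit has $M$ outputs, and the coefficient vector of output $i$ is within $0.4$ in $\ell_1$ of the uniform distribution on a set $B_i$ of inputs. Suppose $|B_i|\ge\beta$ for all $i$, and any $k$ of these sets have at most $k$ common elements. Then the circuit has size $\Omega_k(M\beta)$.*

These give Theorem 1.1(d). For positive circuits, further derivatives therefore do not extend the almost linear range beyond $\lambda=n^2$. By Theorem 1.1(b), they do extend the range of subquadratic algorithms up to $\lambda=n^{2\alpha}$.

## 6 Conclusion

Locality along the sequence suffices for fast and accurate attention at polynomially large logits, without low rank or a prescribed sparsity pattern. For smoothness of order $\alpha\le2$, the cost has the exponent of $\min\{n^2,\ n+\lambda^{1/\alpha}\}$, under SETH or for positive circuits.

For $\alpha>2$ and $n^2<\lambda<n^{2\alpha}$, the exact exponent remains open. We also do not know whether subtraction can overcome the saturation at order two. Our results are asymptotic. We have not implemented the algorithm or measured $W_\zeta$ in trained models.

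## References

- Alman, J. and Song, Z. Fast attention requires bounded entries. *NeurIPS*, 2023.
- Basch, J., Guibas, L., and Hershberger, J. Data structures for mobile data. *J. Algorithms*, 1999.
- Candès, E., Demanet, L., and Ying, L. A fast butterfly algorithm for the computation of Fourier integral operators. *Multiscale Model. Simul.*, 2009.
- Dudley, R. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- Duman Keles, F., Wijewardena, P., and Hegde, C. On the computational complexity of self-attention. *ALT*, 2023.
- Greengard, L. and Rokhlin, V. A fast algorithm for particle simulations. *J. Comput. Phys.*, 1987.
- Gupta, S., Huang, B., Saha, B., Xu, Y., and Ye, C. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840, 2025.
- Haverbeck, L., Amo Alonso, C., Posada-Moreno, A., Trimpe, S., and Pavone, M. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.
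- Huang, Z. and Chen, G. Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds. arXiv:2611.06055, 2026.
- Jukna, S. and Sergeev, I. Complexity of linear Boolean operators. *Found. Trends Theor. Comput. Sci.*, 2013.
- Kang, Y., Tran, G., and De Sterck, H. Fast multipole attention. arXiv:2310.11960, 2023.
- Kunis, S. and Melzer, I. Fast evaluation of real and complex exponential sums. arXiv:1606.03255, 2016.
- Michielssen, E. and Boag, A. A multilevel matrix decomposition algorithm for analyzing scattering from large structures. *IEEE Trans. Antennas Propag.*, 1996.
- Overmars, M. and van Leeuwen, J. Maintenance of configurations in the plane. *J. Comput. Syst. Sci.*, 1981.
- Schröder, T. and Mackey, L. WildCat: Near-linear attention in theory and practice. arXiv:2602.10056, 2026.
- Sui, Y., Zhang, J., and Tang, Y. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.
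- Vaswani, A. et al. Attention is all you need. *NeurIPS*, 2017.
- Williams, R. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 2005.
- Zeng, Z., Pal, S., Kline, J., Fung, G., and Singh, V. Multi Resolution Analysis (MRA) for approximate self-attention. *ICML*, 2022. arXiv:2207.10284.
- Zhu, Z. and Soricut, R. H-Transformer-1D: Fast one-dimensional hierarchical attention for sequences. *ACL*, 2021.

## A Appendix: Analysis

### A.1 Hulls and shared nodes

**Proof of Lemma 3.1.** (i) Let $G=H_i+A_x$. If $g_1<g-2\Delta$, then $G(u_1)<G(u_a)-\Delta$ for some $a>1$, because $\Delta\ge40$. By concavity, every $j<u_1$ satisfies
$$f_x(j)\le G(j)\le G(u_1)<\max\nolimits_Jf_x-\Delta.$$
The argument for $j\ge u_3$ is symmetric.

(ii) Let $x=(i,b)$ and $x'=(i',b')$, with $i,i'\in I$. Define
$$\Lambda(s,u)=(1-\tau(u))\hat h_1(s)+\tau(u)\hat h_3(s),\qquad F(s,j)=\hat Q(s)\cdot K_j^J-\Lambda(s,j).$$
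For fixed $j$, the function $F$ is affine in $s$. Put $\sigma=g_3-g_1$, so that $|\sigma|\le2\Delta$. The affine function $\Lambda(i,\cdot)+A_x$ takes the values $g_1,g_3$ at $u_1,u_3$. Hence (3) gives
$$\big|f_x(j)-F(i,j)-g_1-\sigma\tau(j)\big|\le\eta\qquad(j\in J).\tag{7}$$
The same holds for $x'$, with its own $g_1'$ and $\sigma'$. Equality of labels gives $|\sigma-\sigma'|\le\eta$ and $|i-i'|\le\eta|I|$.

We claim that
$$|F(i,j)-F(i',j)|\le\eta(\Gamma+25\Delta)\qquad\text{for }j\in N_J(x,\Gamma)\cup N_J(x',\Gamma).\tag{8}$$
This is trivial when $|I|=1$, so assume $|I|\ge2$.

First we bound $F$ from above on $I^*\times J$. The affine function $\beta=\hat h_2-(\hat h_1+\hat h_3)/2$ is at least $-40$ on $I^*$, by (3) and the concavity of $H_s$. Flatness gives $\beta(i)=g_2-(g_1+g_3)/2\le2\Delta$. Since $i$ lies in the middle third of $I^*$,
$$\beta(s)+40\le3(2\Delta+40)\le9\Delta\qquad(s\in I^*).$$
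So for each $s\in I^*$, the concave function $H_s-\Lambda(s,\cdot)$ lies in $[-20,20]$ at $u_1$ and $u_3$, and is at most $9\Delta$ at $u_2$. For any $j\le u_2$ in $J$, one of $u_1,u_2$ is a convex combination of $j$ and $u_3$ with weight at least $1/2$ on $j$. Concavity bounds the function at $j$ by $18\Delta+20$. The case $j\ge u_2$ is symmetric. With (3), this gives $F\le20\Delta$ on $I^*\times J$.

Now let $j\in N_J(x,\Gamma)$. Since $\max_Jf_x\ge g_1-20$, inequality (7) gives $F(i,j)\ge-\Gamma-5\Delta$. Thus $20\Delta-F(\cdot,j)$ is affine, nonnegative on $I^*$, and at most $\Gamma+25\Delta$ at $i$. The point $i$ is at distance at least $|I|$ from both ends of $I^*$. So the slope is at most $(\Gamma+25\Delta)/|I|$ in absolute value. The same argument applies to $x'$, and (8) follows.

By (7) and (8), on the stated set,
$$|f_x(j)-f_{x'}(j)-(g_1-g_1')|\le\eta(\Gamma+25\Delta+4)\le27\eta\Gamma\le\delta/2.\qquad\square$$

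**Proof of Lemma 4.1.** We use induction on $l$. The case $l=0$ is trivial. Otherwise, let $J$ be the interval left after step 2. By Lemma 3.1(i), $f_x$ has the same maximum on $J$ as on $E$, and $N_J(x,t)=N_E(x,t)$ for $t\le\Delta$. It therefore suffices to prove the claims with $N_J$ in place of $N_E$.

The node $w$ was created on $J$ with the probe $x'=x_w$. The parts of $J$ have length at most $2^{l-1}$, so the induction hypothesis applies to the calls made at its creation. This bounds the path lengths and gives $j_w\in N_J(x',(l-1)\delta)$.

Let $M=\max_Jf_{x'}$, and recall that $l\delta\le1$. If a part meets $N_J(x',\Delta)$, the anchor returned for it scores at least $M-\Delta-1$, so its node is kept as a child. Conversely, a part whose node is kept has maximum at least $M-\Delta-2$. Therefore
$$N_J\big(x',\Delta-(l-1)\delta\big)\subseteq U_w\subseteq N_J\big(x',2\Delta(l-1)+\Delta+2\big)\subseteq N_J(x',\Gamma).$$

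If $J$ is a pair, then $x'=x$ and we are done. Otherwise $x$ and $x'$ have the same label, and Lemma 3.1(ii) gives the oscillation bound on $U_w$. The set in that lemma contains the maximizers of both probes. So for $0\le t\le\Gamma$,
$$N_J(x,t)\subseteq N_J(x',t+\delta),\qquad N_J(x',t)\subseteq N_J(x,t+\delta).$$
These inclusions transfer the remaining claims from $x'$ to $x$, since $2+\delta\le\Delta$. $\square$

### A.2 Building the tables

**Proof of Lemma 4.2.** By induction, all windows shorter than $J$ have tables.

*Computing the estimates.* Fix $i$ and $u=u_a$. Let $\psi(c)$ be the inner maximum in the second formula of (2). It is $n$-Lipschitz. It has a minimizer with $|c|\le2\rho_JR_Q$, namely the negative of a slope of $H_i$ at $u$.

The function maximized in $\psi(c)$ differs by a constant from the score of a probe. So calls to Find on the parts of $J$ give a position $j$ whose value lies in $[\psi(c)-1,\psi(c)]$. If $j\ge u$, then $\psi(c')\ge\psi(c)-1$ for all $c'\ge c$, and we discard those $c'$. If $j<u$, we discard $c'\le c$ for the same reason.

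After $O(\log n)$ bisection steps, the remaining interval has length at most $1/n$. Whether or not the minimizer was discarded, some tested $c$ has $\psi(c)\le\min\psi+1$. The least value seen is thus within $1$ of $h_a(i)$. This is $\tilde h_a(i)$.

*Validity.* Singletons satisfy (3). For any other accepted $I$, the convex function $\varphi_a\circ\hat Q$ is within $\eta\le1$ of $h_a$ on $I^*$. It is within $2$ of $\tilde h_a$ at the ends and the midpoint, so its defect is at most $8$. The gap between a convex function and its chord is concave and nonnegative, hence at most twice the defect. Therefore $|h_a-\hat h_a|\le1+16+2\le20$.

*Size.* Take optimal partitions for $m_Q(\eta/(2\rho_J))$ and for the three numbers $m_{h_a}(1)$. If $I^*\subseteq[n]$ lies in a single piece of each, then $I$ is accepted. Indeed, the chord of $Q$ is then accurate enough, and each $\tilde h_a$ is within $2$ of an affine function. At each dyadic scale, a position lies in at most four sets $I^*$, and only $O(1)$ of these sets leave $[n]$. This bounds the number of rejected intervals, which is $|\mathcal T_J|-1$. $\square$

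### A.3 Counting table entries

**Proof of Lemma 4.3.** We first show that for $t>0$ and $B\ge2$,
$$m_h(t)\le C\sqrt B\,\log n\,\Big(m_h(Bt)+m_Q\big(t/(2\rho)\big)\Big),\tag{9}$$
where $C$ is an absolute constant.

Take the common refinement of optimal partitions for the two terms on the right. On one of its pieces, let $a_h$ and $a_Q$ be the corresponding affine approximations. The function $\psi=\varphi\circ a_Q-a_h$ is convex. At the positions of the piece, it is within $t/2$ of $h-a_h$, and so $|\psi|\le2Bt$.

Split the piece into its two endpoints and $O(\log n)$ intervals, according to dyadic distance from the ends. Each of these intervals has, for some $z\ge1$, diameter at most $z$ and distance at least $z$ from both ends. On it, the increments $\psi(i+1)-\psi(i)$ are nondecreasing and at most $4Bt/z$ in absolute value. We can therefore cut it into $O(\sqrt B)$ subintervals of diameter at most $z/\sqrt B$, on each of which the increments vary by at most $\sqrt B\,t/(2z)$. On such a subinterval $\psi$ is within $t/2$ of an affine function, so $h$ is within $t$ of one. This proves (9).

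Take $B=2^{\sqrt L}$, and let $k\ge0$ be least with $B^k\ge\rho R_Q$. Then $k=O(\sqrt L)$. Also $m_h(B^k)=1$, because $|h-\varphi(0)|\le\rho R_Q$. If $k=0$ we are done. Otherwise, iterating (9) gives
$$m_h(1)\le2\sum_{l=0}^{k-1}\big(C\sqrt B\log n\big)^{l+1}m_Q(r_l),\qquad r_l=\frac{B^l}{2\rho}\in\Big[\frac1{2\rho},R_Q\Big].$$
Finally, $B^{l/2}=\sqrt{2\rho r_l}$ and $k\sqrt B\,(C\log n)^k=n^{o(1)}$. $\square$

**Proof of Proposition 4.4.** If $\rho_JR_Q\le\eta/2$, all four piece counts in Lemma 4.2 equal $1$. Such windows contribute $O(n\log n)$ entries.

Since $\rho_J\le2R_K$, the other windows fall into $O(\log n)$ groups of the form $2r'<\rho_J\le4r'$, where $r'=2^{-p}R_K$ and $p\ge1$ is an integer. A window in this group cannot lie in one piece of an optimal partition for $m_K(r')$. So the group contains $O(m_K(r')\log n)$ windows.

Apply Lemmas 4.2 and 4.3 to such a window. Every radius $r$ that occurs satisfies $\eta/(2\rho_J)\le r\le R_Q$. Hence
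$$rr'\ge\eta/8,\qquad\max\{1,\sqrt{\rho_Jr}\}\le\sqrt{8rr'/\eta}.$$
It follows that $|\mathcal T_J|\le n^{o(1)}W_{\eta/8}/m_K(r')$. Summing over the windows of each group, and then over the groups, proves the bound. $\square$

### A.4 The upper bounds

**Proof of Theorem 4.5.**

*Cost of the graph.* The numbers $\rho_J$, the chords, and the distances of $Q$ from its chords on all sets $I^*$ take $O(nd\log n)$ operations. Algorithm 2 and the roots make $O(\log n)(n+\sum_J|\mathcal T_J|)$ direct calls to Find.

Over the whole computation, each label causes at most one node creation, with at most four further calls. A call that ends at a pair creates one node and makes two calls that return leaves. Apart from its recursive calls, each call costs $O(d\log^2n)$, using search trees for tables and labels. By Proposition 4.4, the graph has size
$$n^{o(1)}\delta^{-2}(n+W_{\eta/8}),\tag{10}$$
and is built in $d$ times that many operations.

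*Weights.* For $j\in U_w$ there is a unique path from $w$ to the leaf $j$. Let $\pi_w(j)$ be the product of the weights (4) along it. Define $\xi_w(j)$ by
$$\exp\big(f_{x_w}(j)-f_{x_w}(j_w)\big)=\pi_w(j)\,e^{\xi_w(j)}.\tag{11}$$
At a leaf, $\xi_w=0$. If $w'$ is the next node on the path, then
$$\xi_w(j)=\xi_{w'}(j)+(f_{x_w}-f_{x_{w'}})(j)-(f_{x_w}-f_{x_{w'}})(j_{w'}).\tag{12}$$
The node $w'$ was returned by a call with probe $x_w$. By Lemma 4.1, the last two terms of (12) sum to at most $\delta$ in absolute value. Hence $|\xi_w(j)|\le(L+1)\delta$.

Let $w$ be the root of a row. As in the proof of Lemma 4.1, $U_w$ contains every allowed key whose logit is within $\Delta-1$ of the row maximum. The omitted keys have total attention at most $ne^{1-\Delta}\le\varepsilon/4$. Normalizing a vector at most doubles its relative $\ell_1$ error. So it suffices to approximate (11) on $U_w$ with relative error $\varepsilon/4$.

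*Part (i).* Take $\delta=\varepsilon/(10(L+1))$. Then $\pi_w(j)$ is itself accurate enough. The graph computes $\sum_j\pi_w(j)v_j$ at each node. We run it once on the all-ones vector and rescale the root edges to normalize. Since $\eta=\Omega(\varepsilon/\log^3n)$, bound (10) gives the claim.

*Part (ii).* Take $\delta=\Theta(n^{-\gamma/2})$. At the roots, replace $e^\xi$ by its Taylor polynomial of degree $p$. A constant $p$ gives relative error $\varepsilon/4$, because $\varepsilon\ge n^{-O(1)}$.

Let $v$ be a column of $V$ or the all-ones vector. At each node $w$, compute
$$\sum_{j\in U_w}\pi_w(j)\,v_j\,P\big(\xi_w(j),K_j,j\big)$$
for all monomials $P$ of degree at most $p$ in $d+2$ variables. By (12), the argument of $P$ at a parent is an affine function of the argument at its child. So these moments pass exactly along each edge, at cost $(d+2)^{O(p)}=n^{o(1)}$. The moments at the roots give all numerators and denominators. Bound (10) gives the running time. $\square$

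**Bit lengths.** Suppose the inputs are rationals with a common denominator of $O(\log n)$ bits. Take $\delta$ and the bisection endpoints dyadic, and compare norms by their squares. The weights (4) lie in $[e^{-\Delta-1},1]$. Rounding them to $O(\log n)$ bits changes each $\pi_w(j)$ by a relative amount much smaller than $\varepsilon$. All other steps are exact rational computations on numbers of polylogarithmic length. So the same bounds hold for bit complexity, which is the model of Theorem 1.1(c).

**Proof of Theorem 1.1(b).** We use Theorem 1.1 of Gupta et al. (2025): for constant $d_0$, attention on $m$ tokens in dimension $d_0$, with entries bounded by $B$, can be computed to error $\varepsilon'$ in time $\tilde O(m^{2-1/d_0}\operatorname{polylog}(B/\varepsilon'))$.

With one more dimension, that algorithm also finds the logarithms of the unnormalized row sums $Z_i$. Add a key that has logit $t_i$ in row $i$ and value $1$, and give the other keys value $0$. The output is $e^{t_i}/(e^{t_i}+Z_i)$. For polynomially bounded entries, $O(\log n)$ rounds of simultaneous bisection determine every $\ln Z_i$ to inverse-polynomial error.

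Let $k=\lceil\alpha\rceil$, and cut the logit matrix into square blocks of side $m=\Theta(n^{(2\alpha-\theta)/(4\alpha)})$, a power of two. On a block, interpolate $Q$ and $K$ at $k$ nearly equally spaced positions by polynomials $p$ and $p'$ of degree below $k$. Write $Q_i=p(i)+e_i$ and $K_j=p'(j)+e'_j$. Then
$$Q_i\cdot K_j=\big[p(i)\cdot K_j+e_i\cdot p'(j)\big]+e_i\cdot e_j',\qquad|e_i\cdot e'_j|=O\big(n^\theta(m/n)^{2\alpha}\big)=n^{-\Omega(1)}.$$
The bracket is an explicit inner product in dimension $2k$. A Taylor polynomial of constant degree approximates $\exp(e_i\cdot e_j')$ to any inverse-polynomial relative error. It expands into $n^{o(1)}$ products $a(i)b(j)$ with polynomially bounded factors.

For each product and each value column, absorb $b(j)$ into the values and apply the cited algorithm to the bracket. Multiplying by $a(i)Z_i$ and summing gives the block's numerators and denominators. The errors are inverse-polynomially small relative to the block's row sums, so the blocks can be added. The total time is
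$$n^{o(1)}(n/m)^2\,m^{2-1/(2k+1)}=n^{2-\Omega(1)}.\qquad\square$$

### A.5 The lower bounds

**Proof of Theorem 1.1(c).** For $\theta\le\alpha$, the output size gives the bound, so assume $\theta>\alpha$. SETH implies that for every $\gamma'>0$ there is a $c$ such that no $O(N^{2-\gamma'})$-time algorithm detects an orthogonal pair between two lists of $N$ binary vectors of dimension $c\log N$ (Williams, 2005).

Use §5.1 with $\nu=0$ and $d_0=O(\log n)$. By (6), we can have $\lambda\le n^\theta$ with
$$D=n^{\min\{\theta/(2\alpha),\,1\}-o(1)}.\tag{13}$$
Given an instance of size $N$, choose the least $n$ for which $D>N$. Pad the lists by repetition to obtain $y_0,\dots,y_{D-1}$ and $z_1,\dots,z_{D-1}$. Append a coordinate $1$ to each $y_a$ and a coordinate $0$ to each of these $z_b$. Set $z_0=(0,\dots,0,1/2)$. Give the keys in block $0$ the value $0$, and all other keys the value $1$.

Consider the row of block $a$ with $s=1/2$. By (5), its largest logit in block $0$ is $T/2$. If $y_a$ has an orthogonal partner, some other logit equals $T$, and the output is at least $1-ne^{-T/2}$. Otherwise all logits outside block $0$ are at most $0$, and the output is at most $ne^{-T/2}$. Since $ne^{-T/2}\le1/n$, error $1/3$ distinguishes the cases.

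By (13), constructing the input and running the supposed algorithm would take time $O(N^{2-\gamma'})$, with $\gamma'>0$ independent of $c$. This contradicts SETH. $\square$

**Proof of Lemma 5.1.** Put $k=\lceil20/\gamma\rceil$, $p=\lceil16k/\gamma\rceil$ and $r=\lfloor(\gamma p/4)\ln D\rfloor$. Draw $2D$ independent uniform strings of length $r$ over $p$ symbols. Encode each symbol by a standard basis vector of $\mathbb R^p$. Two of the resulting vectors are orthogonal exactly when their strings differ in every position. This has probability $(1-1/p)^r\ge D^{-\gamma/2}$. By Chernoff's bound, the first property holds with probability $1-o(1)$.

Two strings agree in at least $r/k$ positions with probability at most $(ek/p)^{r/k}\le e^{-r/k}\le D^{-3}$. So with probability $1-o(1)$, no two of the $y$-strings do. Fix such strings. For any $k$ of them, the number of distinct symbols, summed over positions, is at least $kr-\binom k2r/k\ge kr/2$. A random string avoids all these symbols with probability at most $e^{-kr/(2p)}\le D^{-2}$. Hence the probability that some $k$ of the $y_a$ have $k+1$ common orthogonal partners is at most
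$$D^kD^{k+1}D^{-2(k+1)}=1/D.\qquad\square$$

**Proof of Lemma 5.2.** Delete the gates that compute zero. Rescale each remaining gate $g$ so that its coefficient vector $\mu_g$ is a probability distribution. Each non-input gate is now a convex combination of its predecessors. Following these weights backwards from $g$ is a random walk, and the input at which it ends has distribution $\mu_g$. The distribution of output $i$ is within $0.8$ in $\ell_1$, hence within $0.4$ in total variation, of the uniform distribution on $B_i$.

Put $t=21k\binom{20k}{k}$, and define
$$P_g=\{j:\mu_g(j)>1/t\},\qquad X_g=\{i:\mu_g(B_i\setminus P_g)>0.1\}.$$
Clearly $|P_g|\le t$. We claim that $|X_g|<20k$.

Suppose not, and fix $20k$ indices in $X_g$. Draw $j$ from $\mu_g$, and let $Y$ count the fixed indices $i$ with $j\in B_i\setminus P_g$. Then $\mathbb EY>2k$ and $Y\le20k$, so $\Pr[Y\ge k]>1/20$. But at most $k\binom{20k}k$ inputs have $Y\ge k$, and each has mass at most $1/t$. Their total mass is at most $1/21$, a contradiction.

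Let $X_g^+$ be $X_g$ together with the index $i$, if any, whose output gate is $g$. Define
$$\mathcal C=\bigcup_{\text{wires from }g\text{ to }g'}X^+_{g'}\times P_g.$$
Then $|\mathcal C|$ is at most $20kt$ times the size of the circuit.

Run the walk from output $i$. Let $g$ be the first gate after the start with $i\notin X_g$. It exists because $X_g$ is empty at inputs. The previous gate $g'$ has $i\in X^+_{g'}$. By the Markov property, the final input $j$ lies in $B_i\setminus P_g$ with probability at most $0.1$. It lies outside $B_i$ with probability at most $0.4$. So $(i,j)\in\mathcal C$ with probability at least $0.5$.

Under the uniform distribution on $B_i$, the same event has probability at least $0.1$. Summing over $i$ gives $|\mathcal C|\ge0.1M\beta$. $\square$

**Proof of Theorem 1.1(d).** We may assume $\gamma<1$. Use the vectors of Lemma 5.1, with parameter $\gamma/2$, in the construction of §5.1. Take any positive circuit with error $1/3$ for this input.

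First let $\nu=0$, with $D$ as in (13). Keep the $D$ outputs with $s=1/2$, and identify all inputs within each key block. This increases neither the size nor the error. By (5), in the row of block $a$, the key blocks with $y_a\cdot z_b=0$ have equal unnormalized masses, each at least $e^T$. The other blocks have total mass at most $n$. So the row is within $o(1)$ of uniform on the orthogonal partners of $y_a$. Lemma 5.2 gives size $\Omega(D^{2-\gamma/2})$, which implies the first bound.

Now let $\alpha,\theta>2$ and $\nu=\ell$. Then (6) reads $\lambda=O(n^2D^{2\alpha-2}\log^2n)$. So we can have $\lambda\le n^\theta$ with
$$D=n^{\min\{(\theta-2)/(2\alpha-2),\,1\}-o(1)}.$$
Keep the outputs with $s\in[1/4,3/4]$, of which there are at least $n/2$. The number $\ell(s-t)$ is an integer. So row $(a,s)$ has logit $T$ on the set
$$B_{(a,s)}=\{(b,t):\ t=s,\ y_a\cdot z_b=0\},$$
and logit at most $0$ elsewhere. The row is therefore within $o(1)$ of uniform on this set.

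Sets with different $s$ are disjoint, and any $k$ sets with the same $s$ have at most $k$ common elements. Lemma 5.2 gives size $\Omega(nD^{1-\gamma/2})$, which implies the second bound. $\square$
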